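# Complete Simplification of Probabilistic Expressions in Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Formulas in causal inference often contain sums that can be evaluated symbolically and variables that need not be measured. Existing simplification procedures are complete only relative to their own rewriting rules, so their failure does not show that no simpler formula exists.

We give necessary and sufficient graphical conditions for completing a set of sums and for removing a set of variables from a sum of products of conditional probabilities. The conditions allow arbitrary latent variables, do not require topological consistency, and can be checked in polynomial time. When a condition holds, we construct the simpler formula. When it fails, no function of the permitted probabilities has the required value. We also exhibit arbitrarily large sets of sums that can only be completed together, which no procedure completing one sum at a time can simplify.

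## 1. Introduction

An identifiable causal effect can be written in many ways. The formulas obtained from do-calculus (Pearl, 2009) or from the ID algorithm (Shpitser and Pearl, 2006) frequently contain more sums and variables than necessary. An unnecessary sum costs computation, and an unnecessary variable may be expensive or impossible to measure well.

Tikka and Karvanen (2017) proved that a summation variable can be eliminated from a topologically consistent atomic expression whenever certain *simplification sets* exist. Their algorithm searches through power sets and is complete for finding these sets. They asked whether simplification sets account for all possible eliminations, proposed a black box version of the problem without topological consistency, and left the complexity open. Lodato et al. (2026) replaced the searches by single tests and eliminated sums that the original algorithm misses. Their procedure is complete for each individual elimination with respect to two operations, joins and insertions. Neither result rules out simplification by other means.

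We solve the problem without restricting the means. Section 2 defines the expressions and the two kinds of simplification that we consider. Section 3 contains the main result, Theorem 7, which characterizes the sums that can be completed. Section 4 characterizes the variables that can be removed when new sums are allowed in their place. Both criteria take polynomial time, whereas maximizing the number of eliminated variables is NP-hard. Examples are given in Section 5, and the longer proofs are in the appendices.

To see what the earlier procedures miss, consider the graph with the paths $Z_1\to X_1\to Y_1$ and $Z_2\to X_2\to Y_2$ and the latent confounding $Y_2\leftrightarrow Z_1\leftrightarrow Z_2\leftrightarrow Y_1$. In this graph

$$
\sum_{Z_1,Z_2}P(Y_1,Y_2\mid X_1,X_2,Z_1,Z_2)\,P(Z_1,Z_2)=P(Y_1\mid X_1)\,P(Y_2\mid X_2). \tag{1}
$$

However, neither the sum over $Z_1$ alone nor the sum over $Z_2$ alone has a summation-free form. Both earlier procedures therefore leave the two sums in place. We return to this example in Section 5.

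Our starting point is the C-component factorization of Tian and Pearl (2002). For causal effects, unnecessary variables can also be found by pruning and latent projection (Tikka and Karvanen, 2018), and Guo et al. (2023) characterize the variables that are uninformative for efficient estimation in fully observed graphs. Freni et al. (2026) study whether a given formula identifies a given effect. In our problem no candidate formula is given, and the input need not represent a causal effect. Our necessity proofs use an analogue of the independence of connected subgraph counts (Erdős et al., 1979), together with finite differences that handle summation variables in denominators. They also adapt the parity models of Shpitser and Pearl (2006), written as perturbations of the uniform distribution as in Evans (2018).

## 2. Probabilistic Expressions

Let $G$ be a directed acyclic graph (DAG) with vertex set $\mathbf V$, observed vertices $\mathbf W\subseteq\mathbf V$, and a topological ordering $<$. We write $Pa$, $Ch$ and $An$ for parents, children and ancestors, where $An$ includes its argument.

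A *model* assigns to each vertex $v$ a finite state space and a strictly positive conditional distribution $\theta_v(x_v\mid x_{Pa(v)})$. The joint distribution is their product. Two formulas are *equivalent* if they agree in every model at all values of their free arguments.

A formula may use several copies of a variable, as the front-door formula does. An *index* is a symbol ranging over the states of a vertex, which is called its *type*. When only one index of a type is in use, we identify it with the vertex.

**Definition 1 (Expression)** A *term* is a conditional probability $P(i\mid\mathbf J)$, where the *head* $i$ and the members of $\mathbf J$ are indices of pairwise distinct observed types. An *expression* $A=\langle\mathbf T,\mathbf S\rangle$ consists of a finite list $\mathbf T$ of terms and a set $\mathbf S$ of indices, each of which is the head of exactly one term. The other indices are *free*. The value of $A$ is

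$$P_A=\sum_{\mathbf S}\ \prod_{P(i\mid \mathbf J)\in\mathbf T}P(i\mid\mathbf J).$$

An expression is *atomic* if its heads are distinct and it uses at most one index of each type. An atomic expression is *ordered* if every conditioning variable precedes the head of its term.

These atomic expressions are those of Tikka and Karvanen (2017). Ordered expressions are not required to condition on all ancestors. Nested sums and products are also covered, provided that each summation index heads exactly one term, since we can rename the indices and move the sums to the front.

**Definition 2 (Closed form and removability)**

1. $A$ has a *closed form* if there are a finite set $\mathbf F$ of indices of observed types and a function $f$ such that $P_A$ is equivalent to $f\big((P(\mathbf J))_{\mathbf J}\big)$. Here $\mathbf F$ contains the free indices and is disjoint from $\mathbf S$, and $\mathbf J$ ranges over the subsets of $\mathbf F$ with distinct types.
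2. A set $\mathbf R\subseteq\mathbf W$ is *removable* from $A$ if, across all models, $P_A$ is determined by the distribution of $\mathbf O=\mathbf W\setminus\mathbf R$ and the values of the free indices with types in $\mathbf O$.

In the first part, $P(\mathbf J)$ is a single number, the probability of the current values of $\mathbf J$. The function $f$ is arbitrary. Next we describe expressions in terms of the $\theta_v$.

**Definition 3 (Contraction and block)** A *factor* of type $v$ is $\theta_v(i\mid\mathbf J)$, where the head $i$ has type $v$ and $\mathbf J$ contains one index for each parent of $v$. The members of $\mathbf J$ are the *parents* of the factor.

A *contraction* is a finite list of factors with a set of *internal* indices, each of which is the head of exactly one factor. The remaining indices are *external* and must have observed types. The value of the contraction is the product of its factors, summed over its internal indices.

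A *block* is a nonempty contraction whose factors are connected through shared internal indices and in which every internal index is a parent of some factor. Blocks that differ only in the order of their factors and the names of their internal indices are identified.

A factor whose head is internal and occurs nowhere else sums to one and can be deleted, as in the removal of barren nodes (Shachter, 1986). After all such deletions, the connected components are *the blocks of the contraction*. Their product has the value of the contraction.

For $\mathbf D\subseteq\mathbf O\subseteq\mathbf W$, write $u\to_{\mathbf O}v$ if there is a directed path from $u$ to $v\neq u$ with no intermediate vertex in $\mathbf O$. Let $H(\mathbf D)$ consist of the vertices $h\notin\mathbf O$ with $h\to_{\mathbf O}v$ for some $v\in\mathbf D$, and define

$$Q_{\mathbf O}[\mathbf D]=\sum_{H(\mathbf D)}\ \prod_{v\in\mathbf D\cup H(\mathbf D)}\theta_v .$$

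In particular, $P(\mathbf O)=Q_{\mathbf O}[\mathbf O]$, which represents every joint probability as a contraction. The blocks of $Q_{\mathbf O}[\mathbf D]$ are the contractions $Q_{\mathbf O}[\mathbf D']$ of the *C-components* $\mathbf D'$ of $\mathbf D$. We use two identities of Tian and Pearl (2002, Lemmas 1 and 2).

- **(Q1)** If $\mathbf D'\subseteq\mathbf D$ and there is no edge $\to_{\mathbf O}$ from $\mathbf D\setminus\mathbf D'$ to $\mathbf D'$, then $Q_{\mathbf O}[\mathbf D']=\sum_{\mathbf D\setminus\mathbf D'}Q_{\mathbf O}[\mathbf D]$.
- **(Q2)** If $\mathbf D'$ is a C-component of $\mathbf D$, then $Q_{\mathbf O}[\mathbf D']=\prod_{v\in\mathbf D'}Q_{\mathbf O}[\mathbf D_{\le v}]/Q_{\mathbf O}[\mathbf D_{<v}]$. The quantities for the initial segments $\mathbf D_{\le v}$ and $\mathbf D_{<v}$ are obtained from (Q1).

## 3. Simplification

We will rewrite an expression as a quotient of blocks and then ask which blocks can be written as probabilities again.

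**Definition 4 (Observable block)** A block is *simple* if no two of its factors and no two of its indices have the same type. A simple block with factor types $\mathbf K$ and internal types $\mathbf H$ is *observable* if

$$Ch(\mathbf H)\cap An(\mathbf K)\subseteq\mathbf K. \tag{2}$$

**Lemma 5** *A block $B$ is observable if and only if it is a block of some $P(\mathbf J)$. In that case, if $\mathbf K$ and $\mathbf C$ are its factor types and external types, then*

$$B=\prod_{v\in\mathbf K\cap\mathbf C}P(v\mid\mathbf C_{<v}), \tag{3}$$

*evaluated at the external indices of $B$.*

**Proof** A block of $P(\mathbf J)$ is simple. A vertex in $Ch(\mathbf H)\cap An(\mathbf K)$ has a factor in $P(\mathbf J)$ that shares an internal index with the block, which gives (2).

Conversely, let $B$ be observable. Passing repeatedly from a parent to the head of its factor leads from any internal index to an external one, so $An(\mathbf K)=An(\mathbf C)$. Hence the factors of $B$ occur in $P(\mathbf C)$ with the same internal indices. By (2), no other factor of $P(\mathbf C)$ contains these indices. Thus $B$ is a block of $P(\mathbf C)$, and (3) is (Q2) with $\mathbf O=\mathbf D=\mathbf C$. ∎

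Algorithm 1 carries out the sums. Its intermediate blocks need not be observable, and this is what allows several sums to be completed together.

> **Algorithm 1** $\mathrm{Reduce}(A,G)$ for an expression $A=\langle\mathbf T,\mathbf S\rangle$.
>
> 1. For each term $P(i\mid\mathbf J)$, add the blocks of $P(i,\mathbf J)$ to a list $\mathcal N$ and those of $P(\mathbf J)$ to a list $\mathcal D$, using new internal indices.
> 2. Cancel equal blocks between $\mathcal N$ and $\mathcal D$.
> 3. **While** some $s\in\mathbf S$ occurs in no block of $\mathcal D$:
>    - combine the blocks of $\mathcal N$ that contain $s$ into one contraction, and make $s$ internal;
>    - replace them by the blocks of this contraction;
>    - delete $s$ from $\mathbf S$, and cancel equal blocks between $\mathcal N$ and $\mathcal D$.
> 4. **Return** $\mathcal N$, $\mathcal D$ and the remaining summation set $\mathbf S^*$.

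We call the output of any run a *reduced form* of $A$. Let $m_B$ be the multiplicity of $B$ in $\mathcal N$ minus its multiplicity in $\mathcal D$. Let $e_i(B)$ be the number of factors of $B$ with head $i$.

**Lemma 6** *Algorithm 1 runs in polynomial time, and*

$$P_A=\sum_{\mathbf S^*}\prod_B B^{m_B},\qquad\quad \sum_B m_B\,e_s(B)=1\quad\text{for all }s\in\mathbf S^*. \tag{4}$$

*Every block of $\mathcal D$ is observable, and every $s\in\mathbf S^*$ occurs in a block of $\mathcal D$.*

**Proof** Both equations hold initially. The second shows that the index chosen on line 3 heads exactly one factor, so it can be made internal. This step preserves the value. It deletes only factors with internal heads, so it also preserves the second equation for the remaining indices. The list $\mathcal D$ only loses blocks, which are observable by Lemma 5. The last claim is the stopping condition.

With $n$ terms, there are at most $n$ iterations, and the lists never contain more than $2n|\mathbf V|$ factors. Only simple blocks can cancel. A simple block is determined by its factor types and external indices, so cancellation needs no search over renamings. ∎

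We can now state the main result. Its proof is in Appendix B.

**Theorem 7 (Simplification)** *Let $A$ be an expression, and take any reduced form of $A$. The following are equivalent.*

1. *$\mathbf S^*=\emptyset$ and every block of $\mathcal N$ is observable.*
2. *$A$ is equivalent to a quotient of products of terms that contain only its free indices.*
3. *$A$ has a closed form.*

*If $A$ is an ordered atomic expression with heads $V_1,\dots,V_n$, these are also equivalent to the following.*

4. *$A$ is equivalent to $\prod_{V_i\notin\mathbf S}P(V_i\mid\mathbf D_i)$, where each $\mathbf D_i$ consists of free variables preceding $V_i$.*

*The conditions can be decided, and the formulas in 2 and 4 constructed, in polynomial time.*

To complete only the sums over a subset $\mathbf R\subseteq\mathbf S$, we apply the theorem to $\langle\mathbf T,\mathbf R\rangle$. For an ordered input, the result is again an ordered atomic expression, with summation set $\mathbf S\setminus\mathbf R$. The setting of Tikka and Karvanen (2017) and Lodato et al. (2026) is $|\mathbf R|=1$. Simplification sets, joins and insertions all produce closed forms, so every elimination obtained from them passes condition 1.

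The argument also applies directly to causal effects, even when their ID formulas have sums in denominators. By the truncated factorization (Pearl, 2009), $P(\mathbf y\mid do(\mathbf x))$ is the contraction of the factors $\theta_v$, $v\notin\mathbf X$, with internal indices $\mathbf V\setminus(\mathbf X\cup\mathbf Y)$.

**Corollary 8** *The effect $P(\mathbf y\mid do(\mathbf x),\mathbf z)$ has a closed form if and only if every block that remains after cancellation in $P(\mathbf y,\mathbf z\mid do(\mathbf x))/P(\mathbf z\mid do(\mathbf x))$ is observable.*

## 4. Removal of Variables

A variable may be unnecessary even if its sum cannot be completed, because an equivalent formula may sum over other variables. Fix $\mathbf R\subseteq\mathbf W$ and let $\mathbf O=\mathbf W\setminus\mathbf R$.

**Definition 9 (Piece)** Let $B$ be a block whose external types lie in $\mathbf O$. Its *pieces* are the blocks obtained by making every index with type in $\mathbf O$ external.

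The block is recovered by multiplying its pieces and summing over the indices that were made external. In a piece, each index with type outside $\mathbf O$ has its own factor and leads to a head with type in $\mathbf O$. A simple piece is therefore $Q_{\mathbf O}[\mathbf D]$, evaluated at its external indices, where $\mathbf D$ is the set of its factor types in $\mathbf O$.

For such a set $\mathbf D$, start from $\mathbf O$ and alternate two restrictions until nothing changes. First keep the ancestors of $\mathbf D$ under the edges $\to_{\mathbf O}$ within the current set. Then keep the C-component containing $\mathbf D$. Denote the result by $\overline{\mathbf D}$. This is the recursion of the ID algorithm, and sets with $\overline{\mathbf D}=\mathbf D$ are called *intrinsic* (Richardson et al., 2023). We call a piece intrinsic if it is simple and its set $\mathbf D$ is intrinsic.

**Theorem 10 (Removal)** *Let $A$ be an expression, and take any reduced form of $A$. The following are equivalent.*

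1. *All external indices of the blocks of $\mathcal N$ and $\mathcal D$ have types in $\mathbf O$, and every piece of every block of $\mathcal N$ is intrinsic.*
2. *$A$ is equivalent to a formula built by sums, products and quotients from probabilities of variables in $\mathbf O$.*
3. *$\mathbf R$ is removable from $A$.*

*The conditions can be decided in polynomial time. The formula in 2 can be constructed in polynomial time when repeated subformulas are shared.*

The proof is in Appendix C. When $P_A$ is a causal effect among variables in $\mathbf O$, the theorem agrees with the completeness of ID in the latent projection. For a general expression there is no causal query to pass to ID. The first condition then also detects indices that remain in denominators and pieces that are not simple.

Although each proposed set of variables can be tested efficiently, finding a largest one is hard. The reduction is given in Appendix D.

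**Proposition 11** *Given $G$, an ordered atomic expression $A=\langle\mathbf T,\mathbf S\rangle$ and an integer $r$, it is NP-complete to decide whether $\langle\mathbf T,\mathbf R\rangle$ has a closed form for some $\mathbf R\subseteq\mathbf S$ with $|\mathbf R|\ge r$. The same holds for deciding whether some such $\mathbf R$ is removable from $A$. Both problems remain NP-complete without latent variables.*

## 5. Examples

We first generalize the introductory example. Let $r\ge2$ and read subscripts modulo $r$. The graph has latent vertices $U,U_1,\dots,U_r$ and the edges

$$U\to Z_i\to X_i\to Y_i\leftarrow U_i\to Z_{i+1},\qquad i=1,\dots,r.$$

Consider the adjustment formula, written as the topologically consistent atomic expression

$$\sum_{\mathbf Z}\ \prod_{i=1}^r P(Y_i\mid Y_1,\dots,Y_{i-1},\mathbf X,\mathbf Z)\,P(Z_i\mid Z_1,\dots,Z_{i-1}).$$

The product equals $P(\mathbf X,\mathbf Y,\mathbf Z)P(\mathbf Z)/P(\mathbf X,\mathbf Z)$. Line 2 of Algorithm 1 leaves one block, which consists of the factors of all vertices outside $\mathbf X$.

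Summing over all of $\mathbf Z$ deletes the factors of $\mathbf Z$ and then that of $U$. The remaining blocks are $\sum_{U_i}\theta_{U_i}\theta_{Y_i}$. They are observable because $Z_{i+1}$ is not an ancestor of $Y_i$. By (3), the expression equals $\prod_iP(Y_i\mid X_i)$, which is (1) when $r=2$.

Now sum only over a nonempty proper subset $\mathbf R\subset\mathbf Z$. Choose $i$ with $Z_i\in\mathbf R$ and $Z_{i+1}\notin\mathbf R$. The factors of $U$, $Z_{i+1}$, $U_i$ and $Y_i$ remain in one block. The vertex $Z_i$ is a child of $U$ and an ancestor of $Y_i$, but its factor has been deleted, so (2) fails. By Theorem 7, this partial sum has no closed form.

Thus all $r$ variables can be eliminated, although none of them has simplification sets. Any procedure that completes fewer than $r$ sums at a time fails on this expression, whatever rules it uses.

Next we consider $\sum_ZP(Y\mid X,Z)P(Z)$ in the graph with edges $Z\to X\to M\to Y$ and $Z\to Y$. Its reduced form is the block $\sum_{Z,M}\theta_Z\theta_M\theta_Y$. Condition (2) fails at $X$, so the sum cannot be completed. For $\mathbf R=\{Z\}$, however, the pieces $Q_{\mathbf O}[M]$ and $Q_{\mathbf O}[Y]$ are intrinsic. Theorem 10 removes $Z$ and recovers the front-door formula

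$$\sum_MP(M\mid X)\sum_{X'}P(Y\mid M,X')P(X').$$

Finally, take the same input in the graph with edges $X\leftarrow U_1\to Z\leftarrow U_2\to Y$ and $X\to Y$, where $U_1$ and $U_2$ are latent. Here the expression is not the causal effect of $X$ on $Y$. The block $P(X,Z)$ remains in the denominator, so Theorem 10 shows that no functional of the distribution of $(X,Y)$ has this value.

## 6. Discussion

Theorem 7 replaces the sufficient condition given by simplification sets with an exact condition that can be checked in polynomial time. It covers several sums at once and expressions without topological consistency. Theorem 10 gives the corresponding answer when the aim is to avoid measuring a set of variables. The first example of Section 5 shows that completeness requires leaving the class of atomic expressions during the computation, or completing many sums in a single step.

The necessity statements are non-parametric. They exclude formulas valid for all finite state spaces, and further identities may exist when the numbers of states are fixed. We have not treated arbitrary inputs with sums in denominators. The formulas of Theorem 10, and those of Theorem 7 for inputs that are not ordered, may contain quotients. We leave open the general question of when they can be replaced by atomic expressions.

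## Appendix A. Test Models

We construct a family of models in which blocks can be controlled independently and sums with denominators can be detected.

### A.1 The family

Fix $\mathbf O\subseteq\mathbf W$, a finite set $\mathbf I$ of indices with types in $\mathbf O$, and a finite set $\mathcal B$ of distinct blocks with external indices in $\mathbf I$. Let $k$ be an even integer larger than $|\mathbf V|$ and than the number of factors of each block. Put

$$\Delta_j=(-1)^j\binom kj,\qquad j=0,\dots,k.$$

The sum $\sum_j\Delta_jj^n$ counts the surjections from an $n$-set onto a $k$-set. It is zero for $n<k$ and positive for $n\ge k$.

Fix a *base model* $\mathcal M$. A *labeling* $a$ assigns a base state $a_i$ to each $i\in\mathbf I$ and to each internal index with type in $\mathbf O$ of each block of $\mathcal B$. Let $B^{\mathcal M}(a)>0$ be the product of the values of the pieces of $B$ in $\mathcal M$ at $a$. The *trivial* base model has one state per vertex and gives $B^{\mathcal M}(a)=1$.

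In a test model, a state of $v$ is a pair $(x_v,y_v)$, where $x_v$ is a base state. The coordinate $y_v$ is one of the following:

- the symbol $0$;
- an element of a finite set $\Gamma_v$, to be chosen later;
- a *mark* $(i,j)$, where $i\in\mathbf I$ has type $v$ and $0\le j\le k$.

The conditional distribution of $v$ is $\theta^{\mathcal M}_v(x_v\mid x_{Pa(v)})\,\eta_v$. With $Fa(v)=\{v\}\cup Pa(v)$, we set

$$\eta_v=w\cdot g_v\big(y_{Fa(v)};x_{Fa(v)\cap\mathbf O}\big)\qquad\text{for }y_v\ne0,$$

and at $y_v=0$ we let $\eta_v$ be one minus the sum of these entries. The weight $w$ is $1$ when $y_v\in\Gamma_v$, and it is a free parameter $w_i(x_v,j)$ when $y_v=(i,j)$. The arrays $g_v$ are free, except that they must be affine in the number $j$ of each marked argument separately.

The parameters form a vector space. The family has three properties.

**(T1)** The real parameters that give strictly positive models form a nonempty open set, as we see by taking $w=1$ and a small positive constant $g$. An identity between rational functions that holds for these models therefore holds at every complex parameter where the denominators are nonzero.

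**(T2)** The distribution of $\mathbf O$ depends on $\mathcal M$ only through its distribution of $\mathbf O$, because $\eta_v$ involves no base state outside $\mathbf O$.

**(T3)** Consider a contraction with fewer than $k$ factors. Adding a multiple of $\Delta$ to some $w_i(x,\cdot)$ changes its value only through the weights of factors with external heads. If $w_i(x,\cdot)=\Delta$ for all $i$ and $x$, its internal indices may be restricted to unmarked states.

To prove (T3), note first that the addition does not change the entries with $y_v=0$, since $g_v$ is affine in $j$. Next, let an internal index take the states $(x,(i,j))$, $j=0,\dots,k$, while all other indices are fixed. It heads exactly one factor, and every factor is affine in $j$ apart from that one weight. These states therefore contribute $\sum_jw_i(x,j)\psi(j)$ for a polynomial $\psi$ of degree less than $k$, and $\sum_j\Delta_j\psi(j)=0$. Applying this to one internal index at a time proves both claims.

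### A.2 Interpolation

For $j=(j_i)_{i\in\mathbf I}$, let $B[j]$ denote the value of $B$ when each external index $i$ has the state $(a_i,(i,j_i))$.

**Lemma 12** *The sets $\Gamma_v$ can be chosen so that the following holds. For each $B\in\mathcal B$, let $p_B$ be a complex polynomial in the variables $j_i$ of its external indices, affine in each of them. Then there is a complex parameter with all $w_i(x,\cdot)=\Delta$ at which*

$$B[j]=B^{\mathcal M}(a)\,p_B(j)\prod_{i\in\mathbf I}\Delta_{j_i}^{e_i(B)}\qquad\text{for all }B\in\mathcal B\text{ and all }j. \tag{5}$$

*The same sets and parameter work for all base models with the given state spaces on $\mathbf O$ and the labeling $a$.*

**Proof** By Newton's identities, there are $\rho_1,\dots,\rho_k\in\mathbb C$ whose first $k$ power sums are $1,0,\dots,0$. Let $\Lambda_d$ be the list of vectors $(\rho_l\zeta_1,\zeta_2,\dots,\zeta_d)$, where $1\le l\le k$ and the $\zeta_f$ are $k$-th roots of unity with product $1$. For nonzero $n\in\{0,\dots,k-1\}^d$,

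$$\sum_{\lambda\in\Lambda_d}\prod_f\lambda_f^{n_f}=\begin{cases}k^{d-1}&\text{if }n=(1,\dots,1),\\0&\text{otherwise.}\end{cases} \tag{6}$$

Indeed, the sum over $\zeta$ vanishes unless all $n_f$ are equal, and the sum over $l$ then vanishes unless their common value is $1$.

We define $g$ as a sum of contributions. Let $B\in\mathcal B$ have $d$ factors and at least one internal index. Let $\alpha_B$ be the number of its automorphisms, that is, permutations of its factors that preserve $B$ after a renaming of internal indices.

For each subset $\mathbf U$ of the external indices, divide the monomial $c_{\mathbf U}\prod_{i\in\mathbf U}j_i$ of $p_B$ by $k^{d-1}\alpha_B$. Write the result as a product $\prod_f\mu_f$ of monomials, where $\mu_f$ involves only indices of the factor $f$.

For each $\mathbf U$ and each $\lambda\in\Lambda_d$, make a copy of $B$ whose internal indices are new elements of the appropriate sets $\Gamma_v$. A factor $f$ of type $v$ in this copy contributes $\lambda_f\mu_f(j)$ to $g_v$ at the following arguments. The $y$-coordinates are the names of its internal indices and the marks $(i,j_i)$ of its external indices, and the $x$-coordinates are given by $a$.

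A block without internal indices is a single factor. It contributes $p_B(j)$ once, in the same way. All other entries of $g$ are zero. The arrays so defined are affine in each mark, and the sets $\Gamma_v$ do not depend on the polynomials.

We now evaluate $B'\in\mathcal B$. If it has no internal index, (5) is immediate. Otherwise, (T3) lets us discard the marked states of internal indices. We may also discard $y=0$. An internal index leads to an external head, so an assignment containing $y=0$ has a factor with a zero parent and a nonzero head, and $g$ vanishes there.

All internal indices now take values in the sets $\Gamma_v$. Expand the product by choosing one contribution for each factor. Since $B'$ is connected, all contributions in a nonzero term come from one copy of one block $B$. They define a map from the factors of $B'$ to those of $B$ that preserves types, shared indices and external indices. The term depends on $\lambda$ only through $\prod_f\lambda_f^{n_f}$, where $n_f<k$ is the number of preimages of $f$.

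By (6), only bijections survive the sum over $\lambda$. Each internal index heads exactly one factor, so such a bijection is an isomorphism, and $B'=B$. For each of the $\alpha_B$ automorphisms, the remaining sum over base states outside $\mathbf O$ equals $B^{\mathcal M}(a)$. The external heads supply the weights $\Delta_{j_i}$. Summing over $\mathbf U$ gives (5). ∎

**Lemma 13** *For any finite set $\mathcal B$ of distinct blocks, there are state spaces and values of the external indices such that the vectors of block values attained by models contain a nonempty open subset of $\mathbb R^{\mathcal B}$.*

**Proof** Take $\mathbf O=\mathbf W$, the trivial base model and $j=0$. Lemma 12 with constant $p_B$ shows that the real polynomial map from parameters to block values is surjective over $\mathbb C$. By Sard's theorem, its Jacobian has rank $|\mathcal B|$ somewhere. By (T1), a minor of this order is nonzero at some strictly positive model, and the real map is open near that point. ∎

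### A.3 Detecting the remaining sums

Take a reduced form of $A$ whose external indices lie in $\mathbf I$. From now on, regard $\mathcal D$ as a set. Let $\Sigma$ be the group of type-preserving permutations of $\mathbf S^*$, and let $\sigma B$ be $B$ with every $s\in\mathbf S^*$ replaced by $\sigma(s)$. For atomic expressions, $\Sigma$ is trivial. Let $\mathcal B$ contain $\sigma B$ for all $\sigma$ and all blocks of the reduced form.

Give each $i\in\mathbf I\setminus\mathbf S^*$ the state $(a_i,(i,j_i))$ with $j_i\in\{0,k\}$, so that $\Delta_{j_i}=1$. For each $s\in\mathbf S^*$, add $\tau_s\Delta$ to $w_s(a_s,\cdot)$.

By (T3) and the second equation of (4), a summand of (4) is multiplied by $1+\tau_s\Delta_j/w_s(a_s,j)$ for each summation index in the state $(a_s,(s,j))$. It is otherwise unchanged. Hence $P_A$ is a polynomial in $\tau$. In the coefficient of $\prod_s\tau_s$, each summation index supplies a different $\tau_s$. This coefficient is the rational function

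$$E^{\mathcal M}=\sum_{\sigma\in\Sigma}\ \sum_{(j_s)_{s\in\mathbf S^*}}\ \prod_{s\in\mathbf S^*}\frac{\Delta_{j_s}}{w_s(a_s,j_s)}\ \prod_B(\sigma B)[j]^{m_B}. \tag{7}$$

If $\mathbf S^*=\emptyset$, then $E^{\mathcal M}=P_A$.

For $\varepsilon>0$, apply Lemma 12 with $p_B=1$ for $B\notin\mathcal D$ and

$$p_B=\varepsilon u_B,\qquad u_B=1-\frac12\prod_{s\in\mathbf S^*\text{ occurring in }B}\frac{j_s}{k},\qquad\text{for }B\in\mathcal D.$$

No denominator in (7) vanishes at the resulting parameter. Let $E^{\mathcal M}(\varepsilon)$ be the value there. Put

$$m=-\sum_{B\in\mathcal D}m_B,\qquad \Sigma_0=\{\sigma\in\Sigma:\sigma\mathcal D=\mathcal D\},\qquad \kappa_\sigma^{\mathcal M}=\prod_B(\sigma B)^{\mathcal M}(a)^{m_B}>0.$$

**Lemma 14** *There are constants $\gamma_\sigma>0$, independent of $\mathcal M$, such that*

$$\lim_{\varepsilon\to0}\varepsilon^mE^{\mathcal M}(\varepsilon)=\sum_{\sigma\in\Sigma_0}\gamma_\sigma\kappa_\sigma^{\mathcal M}. \tag{8}$$

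*In particular, $E^{\mathcal M}$ does not vanish on all strictly positive test models.*

**Proof** By (4) and (5), the term of $\sigma$ in (7) equals

$$\kappa^{\mathcal M}_\sigma\sum_{(j_s)}\ \prod_s\Delta_{j_s}\prod_Bp_{\sigma B}(j)^{m_B}.$$

Its exponent of $\varepsilon$ is $\sum_{B:\,\sigma B\in\mathcal D}m_B$. This is at least $-m$, with equality exactly when $\sigma\in\Sigma_0$. We obtain (8) with

$$\gamma_\sigma=\sum_{(j_s)}\ \prod_s\Delta_{j_s}\prod_{B\in\mathcal D}u_{\sigma B}(j)^{m_B}.$$

The exponents here are negative. The last product is therefore a power series with nonnegative coefficients that converges on $[0,k]^{\mathbf S^*}$. Each monomial makes a nonnegative contribution to $\gamma_\sigma$. Since every $s\in\mathbf S^*$ occurs in $\mathcal D$, some monomial with a positive coefficient has degree at least $k$ in every $j_s$, and its contribution is positive. The last statement follows from (T1). ∎

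## Appendix B. Proof of Theorem 7

Condition 1 implies condition 2 by Lemmas 5 and 6, and condition 2 clearly implies condition 3.

**3 implies 1.** Let $\mathbf F$ be as in Definition 2. Use the test models of Appendix A.3 with the trivial base model, $\mathbf O=\mathbf W$ and $\mathbf I=\mathbf F\cup\mathbf S^*$. By (T3), no $P(\mathbf J)$ with $\mathbf J\subseteq\mathbf F$ depends on $\tau$. Thus $P_A$ is constant in $\tau$ near every strictly positive test model. If $\mathbf S^*\ne\emptyset$, this gives $E^{\mathcal M}=0$, contrary to Lemma 14.

Hence $P_A=\prod_BB^{m_B}$. Suppose that one of these blocks, $B_0$, is not observable. By Lemma 5, it is not a block of any $P(\mathbf J)$. Apply Lemma 13 to the blocks of the reduced form together with those of all $P(\mathbf J)$. We obtain two models that give different values to $B_0$ and equal values to all the other blocks. They agree on every $P(\mathbf J)$. They disagree on $P_A$, since block values are positive and $m_{B_0}\neq0$. This contradicts condition 3.

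The preceding paragraph applies to any product of integer powers of blocks. Together with (3), it proves Corollary 8.

**Ordered atomic expressions.** Condition 4 implies condition 2. For the converse we use induction on the number of terms, the empty product being trivial. Let $v$ be the last head, which occurs only in its own term. Let $A^-$ be obtained by deleting this term and any sum over $v$.

If $v\in\mathbf S$, then $P_A=P_{A^-}$, and the induction hypothesis applies.

If $v\notin\mathbf S$, the initial lists of Algorithm 1 contain exactly one factor of type $v$ and none of a later type. This factor lies in $\mathcal N$ and has the external head $v$, so it is never deleted or cancelled. Exactly one block of the reduced form therefore contains $v$. It has exponent $1$, and $v$ is its last external variable. By condition 1 and (3),

$$P_A=P(v\mid\mathbf D)\,q,$$

where $\mathbf D$ consists of the other external variables of this block and $q$ is a quotient of products of terms without $v$. Summing over $v$ gives $P_{A^-}=q$. Thus $A^-$ has a closed form, and the induction hypothesis completes the factorization.

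**Running time.** Checking (2) takes one graph search per block, and (3) gives the formula in condition 2. The construction for condition 4 calls Algorithm 1 at most once per term. ∎

## Appendix C. Proof of Theorem 10

**1 implies 2.** The blocks of $\mathcal D$ are given by (3), which involves only their external types. An intrinsic piece is obtained from $P(\mathbf O)$ by at most $|\mathbf O|$ proper restrictions, each given by (Q1) or (Q2). Any extra free variables in the resulting formula do not affect its value and can be averaged out. We multiply the pieces, sum over the indices that were made external, and substitute into (4). This also proves the claims on running time.

Condition 2 clearly implies condition 3. Assume from now on that $\mathbf R$ is removable.

**Step 1: the external types lie in $\mathbf O$.** Use the test models of Appendix A.3 with the trivial base model and with $\mathbf W$ in the role of $\mathbf O$.

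If $s\in\mathbf S^*$ has its type in $\mathbf R$, then (T3) shows that the distribution of $\mathbf O$ does not depend on $\tau_s$. Neither does $P_A$, so $E^{\mathcal M}=0$. This contradicts Lemma 14.

Suppose that a free index $i$ with type in $\mathbf R$ occurs in a block $B_0$ of the reduced form. By removability, $E^{\mathcal M}$ is the same for $j_i=0$ and $j_i=k$. Repeat the calculation of Lemma 14 with $p_{B_0}$ multiplied by $1+j_i$. The limit becomes

$$\sum_{\sigma\in\Sigma_0}\gamma_\sigma(1+j_i)^{m_{\sigma^{-1}B_0}}.$$

Since $\sigma$ preserves $\mathcal D$, each exponent is zero or has the sign of $m_{B_0}$. The exponent for the identity is nonzero. The limit is thus strictly monotone in $j_i$, a contradiction.

**Step 2: reduction to two base models.** Let $\mathbf I$ now be the set of external indices of the reduced form, and let $\mathcal B$ consist of the blocks $\sigma B$. Suppose that some piece of a block of $\mathcal N$ is not intrinsic. In Steps 3 and 4 we construct base models $\mathcal M,\mathcal M'$ and a labeling $a$ with the following properties.

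- **(a)** The models have the same distribution of $\mathbf O$.
- **(b)** At $a$, every piece of every block of $\mathcal B$ is at least as large in $\mathcal M'$ as in $\mathcal M$. Some piece of a block of $\mathcal N$ is strictly larger.

These properties give a contradiction. A block $B\in\mathcal D$ with external types $\mathbf C\subseteq\mathbf O$ is a block of $P(\mathbf C)$, so its pieces are blocks of $P(\mathbf O\cap An(\mathbf C))$. By (a) and Lemma 5, $B^{\mathcal M}(a)=B^{\mathcal M'}(a)$. By (b), we then have $\kappa^{\mathcal M}_\sigma\le\kappa^{\mathcal M'}_\sigma$ for all $\sigma\in\Sigma_0$, with strict inequality for the identity. The two limits in (8) therefore differ.

On the other hand, (a), (T2) and removability show that $P_A$ agrees in the two test models at every parameter giving strictly positive models. By (T1), $E^{\mathcal M}=E^{\mathcal M'}$, so the limits are equal.

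Both constructions use the following device. Let $c$ be a block whose internal indices are exactly those with types outside $\mathbf O$. A *link* of $c$ is a pair consisting of an internal index $h$ and a factor of which $h$ is a parent. Its two *ends* are that factor and the factor with head $h$.

Let the state of each vertex $v\notin\mathbf O$ consist of one sign $\pm1$ for each link whose index has type $v$. For a factor $f$, let $\beta_f$ be the product of the signs of the links that end in $f$. Since $c$ is connected, the uniform average over the signs satisfies, for every set $\mathcal J$ of factors,

$$\operatorname{avg}\prod_{f\in\mathcal J}\beta_f=\begin{cases}1&\text{if }\mathcal J\text{ is empty or contains all factors of }c,\\0&\text{otherwise.}\end{cases} \tag{9}$$

We write $[\,\cdot\,]$ for an indicator.

**Step 3: some piece $c$ of a block of $\mathcal N$ is not simple.** Use the links of $c$. The states of $v\in\mathbf O$ are $0$ and the names of all indices of type $v$ that are to be labeled. Label every index by its own name.

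For a factor $f$ of $c$ of type $v$, let $\chi_f$ be the product of $\beta_f$ and the indicators $[x_u=i]$ for its parents $i$ with types $u\in\mathbf O$. If $v\in\mathbf O$ and $f$ has head $i$, multiply also by $[x_v=i]-[x_v=0]$. Each $\chi_f$ sums to zero over $x_v$. For $v\notin\mathbf O$ this holds because the head of $f$ has at least one link.

Let all conditional distributions of $\mathcal M$ be uniform. For a sufficiently small $\delta>0$, define

$$\theta_v^{\mathcal M'}=\theta_v^{\mathcal M}\Big(1+\delta\sum_{f\text{ of type }v}\chi_f\Big).$$

Expanding the distribution of $\mathbf O$ in $\mathcal M'$ gives one term for each set of factors of $c$ with distinct types. By (9), only the empty set and the full set can contribute. If two factors have the same type, the full set does not occur. Otherwise $c$ has distinct indices $i,i'$ of one type $u\in\mathbf O$, at most one of which is a head. The full product then contains, say, $[x_u=i']$ together with either $[x_u=i]$ or $[x_u=i]-[x_u=0]$, so it vanishes. This proves (a).

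At the labeling $a$, no index with type in $\mathbf O$ has the state $0$. Every term in the expansion of any piece is therefore a nonnegative constant times a product of signs, and it has a nonnegative average. The constant term is the value in $\mathcal M$. For the piece $c$, choosing $\chi_f$ in each factor $f$ gives a further positive term. This proves (b).

**Step 4: all pieces are simple.** Then some piece of a block of $\mathcal N$ is $Q_{\mathbf O}[\mathbf D]$ with $\overline{\mathbf D}\ne\mathbf D$. For each $\mathbf Z\in\{\mathbf D,\overline{\mathbf D}\}$ we construct a model from the links of the block $Q_{\mathbf O}[\mathbf Z]$. Vertices in $\mathbf O$ have the states $\pm1$.

Put $\chi_v=\beta_vx_v$ for $v\in\mathbf Z$ and $\chi_v=\beta_v$ for $v\in H(\mathbf Z)$. By the definition of $\overline{\mathbf D}$, every $u\in\mathbf Z\setminus\mathbf D$ has an edge $\to_{\mathbf O}$ into $\mathbf Z$, and hence a child in $\mathbf Z\cup H(\mathbf Z)$. Multiply the function $\chi$ of one such child by $x_u$. Each $\chi_v$ sums to zero over $x_v$, and the product of all $\chi_v$ is $\prod_{v\in\mathbf D}x_v$.

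For $v\in\mathbf Z\cup H(\mathbf Z)$, let $\theta_v$ be the uniform distribution multiplied by $1+\delta\chi_v$, where $\delta=2^{-1/|\mathbf Z\cup H(\mathbf Z)|}$. Let the other conditional distributions be uniform. By (9), for every $\mathbf Y\subseteq\mathbf O$,

$$Q_{\mathbf O}[\mathbf Y]=2^{-|\mathbf Y|}\Big(1+\tfrac12[\mathbf Z\subseteq\mathbf Y]\prod_{v\in\mathbf D}x_v\Big).$$

Take $\mathbf Z=\overline{\mathbf D}$ for $\mathcal M$ and $\mathbf Z=\mathbf D$ for $\mathcal M'$, and label every index by $+1$. The case $\mathbf Y=\mathbf O$ gives (a). Every piece is some $Q_{\mathbf O}[\mathbf Y]$, so (b) holds, with strict inequality at $\mathbf Y=\mathbf D$. ∎

## Appendix D. Proof of Proposition 11

Both problems are in NP by Theorems 7 and 10. We reduce from the NP-complete independent set problem (Garey and Johnson, 1979).

Given an undirected graph on $\mathbf Z=\{Z_1,\dots,Z_n\}$, form a fully observed DAG on these vertices and new vertices $X_e,Y_e$. For each edge $e=\{Z_p,Z_q\}$ with $p<q$, include

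$$Z_p\to Z_q\to Y_e,\qquad Z_p\to X_e\to Y_e.$$

Let $\mathbf T$ consist of the terms $P(v\mid Pa(v))$ for $v\in\mathbf Z\cup\mathbf Y$, and let $\mathbf S=\mathbf Z$. Line 2 of Algorithm 1 leaves exactly the corresponding factors $\theta_v$.

Suppose that $\mathbf R\subseteq\mathbf Z$ is independent. The reduced form of $\langle\mathbf T,\mathbf R\rangle$ has no denominator, and its blocks are simple. Condition (2) can fail only at a vertex $X_e$ whose parent $Z_p$ is in $\mathbf R$. The only proper descendant of $X_e$ is $Y_e$. Since $Z_q\notin\mathbf R$, the factor of $Y_e$ is a block by itself, so (2) holds. Thus $\langle\mathbf T,\mathbf R\rangle$ satisfies condition 2 of Theorem 7. Whenever this happens, summing the resulting formula over $\mathbf S\setminus\mathbf R$ shows that $\mathbf R$ is removable from $A$.

Suppose instead that $\mathbf R$ contains both ends of an edge $e$. In the reduced form of $A$, the piece containing the factor of $Y_e$ is $Q_{\mathbf O}[\mathbf D]$ with $X_e\notin\mathbf D$. We have $X_e\to_{\mathbf O}Y_e$. Moreover, $X_e$ and $Y_e$ lie in one C-component of every set containing both, because $Z_p\in H(\{X_e\})\cap H(\{Y_e\})$. Hence $X_e\in\overline{\mathbf D}$, and $\mathbf R$ is not removable by Theorem 10.

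Each of the two properties therefore holds exactly for the independent sets. ∎

## References

P. Erdős, L. Lovász and J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, pages 165–172. Academic Press, 1979.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A):2623–2656, 2018.

F. Freni, L. Henckel and S. Weichwald. Verifying formulas for interventional distributions. arXiv:2607.13883, 2026.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

F. R. Guo, E. Perković and A. Rotnitzky. Variable elimination, graph reduction and the efficient g-formula. *Biometrika*, 110(3):739–761, 2023.

I. Lodato, S. Hiranandani and A. V. Iyer. A fast and sound algorithm to simplify summations in interventional queries expressions. arXiv:2611.18416, 2026.

J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2nd edition, 2009.

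T. S. Richardson, R. J. Evans, J. M. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1):334–361, 2023.

R. D. Shachter. Evaluating influence diagrams. *Operations Research*, 34(6):871–882, 1986.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of the 21st National Conference on Artificial Intelligence*, pages 1219–1226, 2006.

J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*, pages 519–527, 2002.

S. Tikka and J. Karvanen. Simplifying probabilistic expressions in causal inference. *Journal of Machine Learning Research*, 18, 2017. arXiv:1806.07082.

S. Tikka and J. Karvanen. Enhancing identification of causal effects by pruning. *Journal of Machine Learning Research*, 18, 2018. arXiv:1806.07085.
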